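\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\dK}{d_K}
\newcommand{\eps}{\epsilon}
\newcommand{\pref}[2]{#1\mathbin{\upharpoonright}#2}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\title{Optimal error and prefix length for sequence embeddings of complete bipartite graphs into information distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the prefixes of fixed infinite binary sequences can represent a complete bipartite graph in information distance. Hou obtained additive error $2\log_2s+O(1)$ at scale $s$. For every finite complete bipartite graph with at least four vertices and every rational $\beta\in[1,2]$, we show that the optimal error with prefixes of length $O(s^\beta)$ is $\frac{2-\beta}{3}\log_2s+O(1)$. One embedding meets this bound at all scales, and every embedding with such lengths reaches it, up to a constant, at infinitely many scales. In particular, the best coefficient for linear lengths is $1/3$. Bounded error is attainable for these graphs, and requires quadratic length. If the prefixes must have a common computable length, the optimal error becomes $\frac{2-\beta}{2}\log_2s$, up to $O(\log\log s)$. The upper bounds hold for all finite graphs of diameter at most two. The lower bounds hold for all finite connected graphs containing an induced claw or four-cycle.
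\end{abstract}

\section{Introduction}
The information distance between two strings, studied by Bennett, G\'acs, Li, Vit\'anyi and Zurek~\cite{bennett}, is the larger of their two conditional Kolmogorov complexities. We work with prefix complexity and with the normalization of Hutter~\cite{hutter}.

Hutter asked which metric spaces are represented by this distance after multiplication by a large scale $s$. His sequence embeddings attach a single infinite sequence to each point and use longer prefixes as $s$ grows. The definition tolerates an error $O(\log s)$ and prefixes of polynomial length~\cite[Definitions 8--9 and Assumption 10]{hutter}. He embedded $K_{3,3}$, and Hou~\cite[Theorem 1]{hou} embedded every $K_{m,n}$. Hou's strings have length $2s+O(1)$. Their error is bounded if they may be chosen afresh at each scale, and is at most $2\log_2s+O(1)$ if they must be prefixes of fixed sequences. Other constructions with constant precision, such as those in~\cite{games,topological}, also concern finite strings.

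We find the optimal error for sequences as a function of the permitted length. Let $m+n\ge4$, and let $F$ be a computable bound between $s$ and $s^2$ satisfying the monotonicity conditions of Section~\ref{sec:main}. With prefixes of length $O(F(s))$, the optimal error for $K_{m,n}$ is
\[
 \tfrac13\log_2\bigl(s^2/F(s)\bigr)+O(1)
\]
(Theorem~\ref{thm:main}). Thus a constant factor in the length lowers Hou's coefficient from $2$ to $1/3$, and no constant factor lowers it further. With quadratic lengths, fixed sequences achieve the bounded error that Hou obtained for strings, and quadratic length is necessary for this (Corollary~\ref{cor:constant}). The construction applies to every finite graph of diameter at most two.

The lengths that give the coefficient $1/3$ are selected by inspecting complexities. If they must instead be given by one computable function, as in Hou's theorem, the optimal coefficient is $1/2$ (Theorem~\ref{thm:computable}).

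Several ingredients come from earlier work. The passage from ranks of linear maps to complexities goes back to Hammer, Romashchenko, Shen and Vereshchagin~\cite{hammer}, and our version extends~\cite[Lemma 6]{hou}. Our linear maps come from the classical spin representation of a Clifford algebra~\cite{chevalley}. The lower bounds start from Martin-L\"of's observation that the length of a prefix can encode some of its bits~\cite{martinlof}. We apply this idea to the output of a two-source extractor~\cite{chor}, in the form of the balanced tables used by Zimand~\cite{zimand} and by Calude and Zimand~\cite{calude}. Those papers study independence of sequences up to unspecified logarithmic terms. Here the size of the logarithmic term is the question.

The results are stated in Section~\ref{sec:main}, and the embeddings are built in Section~\ref{sec:construction}. Sections~\ref{sec:lower} and~\ref{sec:computable} prove the lower bounds for arbitrary and for computable lengths. Section~\ref{sec:conclusion} lists what remains open.

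\section{Definitions and main results}\label{sec:main}
\subsection{Information distance and prefix systems}
Logarithms have base two, $K$ denotes prefix complexity, and $\pref{\xi}{t}$ consists of the first $t$ bits of $\xi$. For a fixed $c_{\rm ref}\ge0$, let $\dK(x,x)=0$ and
\[
 \dK(x,y)=\max\{K(x\mid y),K(y\mid x)\}+c_{\rm ref}\qquad(x\ne y).
\]

Throughout, $G$ is a finite connected graph with vertex set $V$, where $|V|\ge2$, and shortest-path distance $d$. A \emph{prefix system} for $G$ consists of infinite binary sequences $\xi_a$ and nondecreasing lengths $L_a(s)$, for $a\in V$ and integers $s\ge1$. Its prefixes and its \emph{error} are
\[
 \psi_s(a)=\pref{\xi_a}{L_a(s)},\qquad
 e(s)=\max_{a,b\in V}\bigl|\dK(\psi_s(a),\psi_s(b))-s\,d(a,b)\bigr|.
\]
The system has a \emph{common length} if $L_a$ does not depend on $a$. A sequence scale-embedding in Hutter's sense is a prefix system with polynomially bounded lengths and logarithmic error.

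A \emph{length bound} is a computable real function $F$ on the positive integers such that $F(1)=1$ and both $F(s)/s$ and $s^2/F(s)$ are nondecreasing. Put
\[
 \lambda(s)=\log\bigl(s^2/F(s)\bigr).
\]
Then $\lambda$ is nondecreasing, $0\le\lambda(s)\le\log s$, and $2F(s)\le F(2s)\le4F(s)$. The main example is $F(s)=s^\beta$ with rational $\beta\in[1,2]$, for which $\lambda(s)=(2-\beta)\log s$.

\subsection{The optimal error}
\begin{theorem}\label{thm:main}
Let $F$ be a length bound.
\begin{enumerate}
\item If $G$ has diameter at most two, it has a prefix system with common length $O(F(s))$ such that, for every $s$, the map $\psi_s$ is injective and
\[
 e(s)\le\tfrac13\lambda(s)+O(1).
\]
\item If $G$ has an induced $K_{1,3}$ or $K_{2,2}$, then every prefix system for $G$ with lengths $O(F(s))$ satisfies, for every power of two $s$,
\[
 \max_{s\le t<2s}e(t)\ge\tfrac13\lambda(s)-O(1).
\]
\end{enumerate}
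\end{theorem}

Both parts apply to $K_{m,n}$ when $m,n\ge1$ and $m+n\ge4$. In the second part the lengths may differ between vertices and need not be computable. Implied constants may depend on $G$, $F$, the definition of $\dK$ and the prefix system, but never on the scale.

\begin{theorem}\label{thm:computable}
Let $F$ be a length bound.
\begin{enumerate}
\item If $G$ has diameter at most two, it has a prefix system with common computable length $O(F(s))$ such that, for every $s$, the map $\psi_s$ is injective and
\[
 e(s)\le\tfrac12\lambda(s)+O(1).
\]
\item If $G$ has an induced $K_{1,3}$ or $K_{2,2}$, then every prefix system for $G$ with common computable length $O(F(s))$ satisfies, for every large power of two $s$,
\[
 \max_{s\le t<2s}e(t)\ge\tfrac12\lambda(s)-O(\log\log s).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:constant}
For all $m,n\ge1$, the graph $K_{m,n}$ has a prefix system with bounded error and common computable length $O(s^2)$. If $m+n\ge4$, every prefix system for it with bounded error has $\max_aL_a(s)=\Omega(s^2)$. If $m+n\le3$, a common computable length $O(s)$ suffices.
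\end{corollary}

\begin{remark}\label{rem:short}
Some increase over Hou's lengths is unavoidable. Suppose that all lengths are $2s+O(1)$ and that $d(a,b)=2$. Let $s$ have binary expansion $1$ followed by the first $k$ bits of the bitwise sum of $\xi_a$ and $\xi_b$. With $O(1)$ extra bits, either prefix at scale $s$ reveals $s$, and hence the first $k$ bits of the other. So $e(s)\ge\log s-O(1)$ for these $s$; this is Martin-L\"of's argument. Conversely, Hou's proof gives error $\log s+O(\log\log s)$ if one uses $K(\ell)\le\log\ell+O(\log\log\ell)$ in it. For these lengths the optimal coefficient is therefore $1$.
\end{remark}

\subsection{Standard estimates}
We use Kraft's inequality $\sum_x2^{-K(x\mid z)}\le1$ and two further facts from~\cite[Chapter 4]{shen}. The \emph{chain rule} is
\[
 K(x,y\mid z)=K(x\mid z)+K(y\mid z,x,K(x\mid z))+O(1).
\]
If $K(x\mid z)$ is within $D$ of an integer computable from $(x,z)$, the last condition can be removed at a cost $O(\log(D+2))$. The \emph{coding theorem} says that, for a lower semicomputable $p(x\mid z)\ge0$, we have $K(x\mid z)\le-\log p(x\mid z)+O(1)$ for all $z$ with $\sum_xp(x\mid z)\le1$. Applied to $p(n\mid z)=2^{-n-1}|\{x:K(x\mid z)\le n\}|$, it gives an integer $c_0$ with
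\begin{equation}\label{eq:count}
 |\{x:K(x\mid z)\le n\}|\le2^{\,n-K(n\mid z)+c_0}.
\end{equation}
We also need Chernoff's bound. If $Z$ is a sum of independent variables with values in $[0,b]$ and $\mathbb EZ\le\nu$, then
\begin{equation}\label{eq:chernoff}
 \Pr[Z>2\nu]\le\exp\bigl(-\nu/(3b)\bigr).
\end{equation}

\section{Embeddings of graphs of diameter two}\label{sec:construction}
Let $G$ have diameter at most two. The construction has four steps. We first realize every metric with values $1$ and $2$ by linear maps. We then write images of random data into the sequences, and periodically cancel their contribution to the distances by disclosing the data to all vertices. Next we bound the loss of complexity between two cancellations. Finally, we end each prefix at a place where a small additional metric compensates for that loss.

\subsection{The linear construction}
Let $r=2^{|V|-1}$. Let $\mathcal H$ be the set of functions from unordered pairs of distinct vertices to $\{1,2\}$. By assumption $d\in\mathcal H$.

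\begin{lemma}\label{lem:linear}
For each $h\in\mathcal H$ there are surjective linear maps $\pi_a^h:\F_2^{4r}\to\F_2^{2r}$, $a\in V$, such that $(\pi_a^h,\pi_b^h)$ has rank $2r+r\,h(a,b)$ whenever $a\ne b$.
\end{lemma}
\begin{proof}
The algebra $\F_2[X_a:a\in V]/(X_a^2:a\in V)$ has dimension $2r$. Consider the operators $X_a$ of multiplication and $\partial_a$ of formal differentiation on it. Each has square zero, and they all commute, except that $X_a\partial_a+\partial_aX_a=1$. Order $V$ and put
\[
 A_a=X_a+\sum_{c>a,\ h(a,c)=2}\partial_c .
\]
Let $a<b$ and $T=A_a+A_b$. The term $\partial_a$ does not occur in $T$, and $\partial_b$ occurs exactly when $h(a,b)=2$. In that case $T^2=1$, so $T$ has rank $2r$. Otherwise $T^2=0$. Since $T\partial_a+\partial_aT=1$, the kernel of $T$ then equals its image, and $T$ has rank $r$. The maps $\pi_a^h(f,g)=f+A_ag$ have the required ranks.
\end{proof}

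Consequently, given $\pi_b^h(w)$, we can specify $\pi_a^h(w)$ with $r\,h(a,b)$ bits. Given both images, we can specify $w$ with $2r-r\,h(a,b)$ bits.

\subsection{The infinite sequences}
A \emph{cell} has a type $h\in\mathcal H$ and a value $w\in\F_2^{4r}$. The sequences $\xi_a$ start with distinct tags of equal length and grow by two operations. \emph{Opening} a new cell appends $\pi_a^h(w)$ to each $\xi_a$. \emph{Closing} an open cell appends $w$ to each $\xi_a$. The order of the operations will be computable; the values are chosen in Section~\ref{sec:choice}.

For a positive integer $k$, we group operations as follows.
\begin{itemize}
\item A \emph{slot} of type $h$ opens $k$ cells of type $h$, then opens $k$ cells of type $d$, and then closes these $2k$ cells.
\item A \emph{trial} consists of one slot of each type.
\item A \emph{round} consists of six trials, followed by the opening of $k$ cells of type $d$.
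\end{itemize}
A round has $C_0k$ operations, where $C_0=24|\mathcal H|+1$.

Take $\gamma=3$ for Theorem~\ref{thm:main} and $\gamma=2$ for Theorem~\ref{thm:computable}. Treat $u=1,2,4,\ldots$ in turn. Compute a power of two $M\le u$ with $|\log M-\lambda(u)|\le1$. Let $k$ be the least positive integer with $2^{\gamma rk}>C_0(M+k)$, and put $E=rk$. Then
\begin{equation}\label{eq:E}
 \gamma E=\log M+O(1)=\lambda(u)+O(1).
\end{equation}
For each $\ell_0=u,u+M,\ldots,2u-M$, perform an \emph{epoch}: open $\ell_0$ cells of type $d$, perform $\ceil{M/k}$ rounds, and close all open cells. There are $u/M$ epochs for this $u$, each with $O(u)$ operations. They append $O(u^2/M)=O(F(u))$ bits. As $F(2u)\ge2F(u)$, the total length written so far is also $O(F(u))$.

\subsection{Conditional complexity estimates}
\emph{Position} $p$ is the moment after $p$ operations, and $x_a^p$ is the part of $\xi_a$ written by then. Its length determines $p$. For $a\ne b$, let $D_p(a,b)$ be the sum of $r\,h(a,b)$ over the cells open at $p$, where $h$ is the type of the cell. Define the loss
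\[
 \Delta_p(a\mid b)=D_p(a,b)-K(x_a^p\mid x_b^p).
\]
Let $W_p$ be the concatenation of the values of all cells opened up to $p$. Let $W_{p,p'}$ be the same for the cells opened between $p$ and $p'$, and put
\[
 \delta(p,p')=|W_{p,p'}|-K(W_{p,p'}\mid W_p,p,p').
\]

\begin{lemma}\label{lem:loss}
Fix $a\ne b$ and write $\Delta_p=\Delta_p(a\mid b)$. If $p'$ belongs to an epoch starting at $p$, then
\begin{equation}\label{eq:epoch}
 -O(1)\le\Delta_{p'}\le\delta(p,p')+O(1).
\end{equation}
If $p'$ belongs to a trial starting at $p$, then
\begin{equation}\label{eq:trial}
 \Delta_p-O(1)\le\Delta_{p'}\le\Delta_p+\delta(p,p')+O\bigl(\log(E+|\Delta_p|)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
In both cases $K(p\mid p')=O(1)$, and every cell open at $p$ is still open at $p'$. Call a cell new if it was opened between these positions, and put $D=D_{p'}(a,b)-D_p(a,b)$.

The string $x_b^{p'}$ contains $x_b^p$ and the values of the new cells that have been closed. To obtain $x_a^{p'}$ from it, supply a shortest program for $x_a^p$ given $x_b^p$, and $r\,h(a,b)$ bits for each new open cell of type $h$. The number of these bits is $D$, which is known from $p'$. Hence $\Delta_{p'}\ge\Delta_p-O(1)$.

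Now suppose that $x_b^p$ and $p'$ are given. Supply the values of the new closed cells and the images at $b$ of the new open cells; this yields $x_b^{p'}$. Add a shortest program for $x_a^{p'}$ given $x_b^{p'}$, and then $2r-r\,h(a,b)$ bits for each new open cell to recover its value. All parts except the program have known lengths, so
\begin{equation}\label{eq:recover}
 K(x_a^p,W_{p,p'}\mid x_b^p,p')\le K(x_a^{p'}\mid x_b^{p'})+|W_{p,p'}|-D+O(1).
\end{equation}

At the start of an epoch all cells are closed, so $D_p(a,b)=0$ and $\Delta_p=O(1)$. Since $(W_p,p)$ determines $x_b^p$, the left side of~\eqref{eq:recover} is at least $|W_{p,p'}|-\delta(p,p')-O(1)$. This proves~\eqref{eq:epoch}.

In a trial $p'-p=O(E)$, so removing the condition $p'$ costs $O(\log E)$. The triple $(W_p,p,\Delta_p)$ determines $x_a^p$, $x_b^p$ and $K(x_a^p\mid x_b^p)$. By the chain rule, the left side of~\eqref{eq:recover} is therefore at least
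\[
 K(x_a^p\mid x_b^p)+|W_{p,p'}|-\delta(p,p')-O\bigl(\log(E+|\Delta_p|)\bigr).
\]
This proves~\eqref{eq:trial}.
\end{proof}

\subsection{The values and the prefix lengths}\label{sec:choice}
We choose the values one epoch at a time. Consider an epoch starting at $p_0$, and give its cells independent uniform values. For each position $p$ in it, the probability that $\delta(p_0,p)>\gamma E$ is at most $2^{-\gamma E}$. Its rounds contain at most $C_0(M+k)<2^{\gamma E}$ positions, endpoints included. We can thus fix values such that, at every position $p$ of the rounds and for all $a\ne b$,
\begin{equation}\label{eq:values}
 \delta(p_0,p)\le\gamma E,\qquad -O(1)\le\Delta_p(a\mid b)\le\gamma E+O(1).
\end{equation}
The second statement follows from the first by~\eqref{eq:epoch}.

Every integer $\ell\ge1$ satisfies $\ell_0\le\ell<\ell_0+M$ for exactly one epoch. Write $\ell=\ell_0+jk+j'$ with $0\le j'<k$, and number the rounds from zero. In any slot of round $j$, the \emph{stop for $\ell$} is the position after the first $k+j'$ operations of the slot. If $p$ is this stop in a slot of type $h$, then $D_p=r\ell d+Eh$. With $\Delta_p(a,b)=\min\{\Delta_p(a\mid b),\Delta_p(b\mid a)\}$, we get
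\begin{equation}\label{eq:stop}
 \dK(x_a^p,x_b^p)-r\ell\,d(a,b)=E\,h(a,b)-\Delta_p(a,b)+c_{\rm ref}.
\end{equation}

We shall select one slot in each round. At scale $s$, we use the prefixes at the stop for $\ell=\ceil{s/r}$ in the selected slot. Their common length is nondecreasing, and it is $O(F(s))$ because $u\le\ell\le s$. The tags make them distinct. Since $r\ell=s+O(1)$, it suffices by~\eqref{eq:E} to bound~\eqref{eq:stop} in absolute value by $E+O(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:computable}(1)]
Select the first slot of type $h\equiv1$ in each round. The resulting length is computable, and~\eqref{eq:values} with $\gamma=2$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Here $\gamma=3$. Let $p_1<\cdots<p_7$ be the boundaries of the six trials in a round. Describe $W_{p_0,p_7}$ by writing out $W_{p_0,p_1}$ and adding a shortest conditional program for the data of each trial. This gives
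\[
 \sum_{i=1}^6\delta(p_i,p_{i+1})\le\delta(p_0,p_7)+O(1)\le3E+O(1).
\]
Choose $i$ with $\delta(p_i,p_{i+1})\le E/2+O(1)$. For any position $p$ in this trial, its data can be described by $p-p_i$, a program for $W_{p_i,p}$ and the remaining bits. Hence $\delta(p_i,p)\le E/2+O(\log E)$. Apply~\eqref{eq:trial} in both directions, using~\eqref{eq:values} to bound the logarithm. Throughout the trial,
\begin{equation}\label{eq:stable}
 \Delta_{p_i}(a,b)-O(1)\le\Delta_p(a,b)\le\Delta_{p_i}(a,b)+E/2+O(\log E).
\end{equation}

Select the slot of this trial whose type is
\[
 h(a,b)=\begin{cases}1,&\Delta_{p_i}(a,b)\le5E/4,\\2,&\text{otherwise.}\end{cases}
\]
The term $O(\log E)$ is at most $E/4+O(1)$. By~\eqref{eq:values} and~\eqref{eq:stable}, up to an additive constant, $\Delta_p(a,b)$ therefore lies in $[0,2E]$ if $h(a,b)=1$ and in $[E,3E]$ if $h(a,b)=2$. In both cases $|E\,h(a,b)-\Delta_p(a,b)|\le E+O(1)$.
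\end{proof}

\section{The lower bound for arbitrary lengths}\label{sec:lower}
In this section and the next, $G$ has an induced $K_{1,3}$ or $K_{2,2}$, and a prefix system is fixed. Let $s$ be a large power of two, and now put
\[
 E=\ceil{\max_{s\le t<2s}e(t)},\qquad B=s/32.
\]
We assume $E\le\log s$, since otherwise the lower bounds hold already. Distinct vertices then have distinct prefixes at the scales in $[s,2s)$. Write $\hat x$ for the longest prefix of $x$ whose length is divisible by $B$.

\subsection{Three preliminary lemmas}
\begin{lemma}\label{lem:fork}
For each $t\in[s,2s)$ there is a vertex $c$ with distinct nonadjacent neighbours $a,b$ such that $K(\psi_t(a)\mid\psi_t(c))$ and $K(\psi_t(b)\mid\psi_t(c))$ are both at least $t-2E-O(1)$.
\end{lemma}
\begin{proof}
Identify vertices with their prefixes. Two vertices at distance two can be named $a,b$ so that $K(a\mid b)\ge2t-E-O(1)$. For any common neighbour $c$ we have $K(a\mid b)\le K(c\mid b)+K(a\mid c)+O(1)$. Each summand is at most $t+E$, so each is at least $t-2E-O(1)$.

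In an induced $K_{1,3}$, it follows that one of any two leaves has large complexity given the centre. Hence two of the three leaves do. In an induced $K_{2,2}$, take $a,b$ opposite. The other two vertices are nonadjacent, and both have large complexity given $b$.
\end{proof}

\begin{lemma}\label{lem:window}
Let $M\le s$ be a power of two such that
\begin{equation}\label{eq:short}
 L_a(2s)\le\frac{s^2}{64|V|M}\qquad(a\in V).
\end{equation}
There is an interval $I\subseteq[s,2s)$ of $M$ integers, starting at a multiple of $M$, on which each $\widehat{\psi_t(a)}$ is independent of $t$.
\end{lemma}
\begin{proof}
On $[s,2s)$, the integer $\sum_a\lfloor L_a(t)/B\rfloor$ is nondecreasing and at most $s/(2M)$. It is therefore constant on one of the $s/M$ intervals of this form.
\end{proof}

Call a string \emph{short} if its length is at most $s^2$.

\begin{lemma}\label{lem:table}
Given $s$ and a power of two $M\le s$, one can compute a map $\chi$ from pairs of short strings to $\mathbb Z/M\mathbb Z$ with the following property. Let $\sigma\in[s/2,3s]$ be an integer, let $X$ be a set of at most $2^\sigma$ short strings, and let $i\in\mathbb Z/M\mathbb Z$. Then fewer than $2^{s/2}$ short strings $y$ satisfy
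\begin{equation}\label{eq:heavy}
 \bigl|\{x\in X:\chi(\hat x,\hat y)=i\text{ or }\chi(\hat y,\hat x)=i\}\bigr|>2^{\sigma+2}/M.
\end{equation}
\end{lemma}
\begin{proof}
Choose the values of $\chi$ independently and uniformly. Fix $\sigma,X,i$ and a set $Y$ of $2^{s/2}$ short strings. The number of $(x,y)\in X\times Y$ with $\chi(\hat x,\hat y)=i$ is a sum of independent variables bounded by $2^{2B}$. Its mean is at most $\nu=2^{\sigma+s/2}/M$. The same holds with the arguments exchanged. If all $y\in Y$ satisfy~\eqref{eq:heavy}, one of these two numbers exceeds $2\nu$. By~\eqref{eq:chernoff}, this has probability at most $2\exp(-2^{\sigma+s/4})$.

For each $\sigma$ there are at most $M\,2^{(s^2+1)2^{\sigma+1}}$ choices of $(X,Y,i)$. The union bound shows that a suitable $\chi$ exists, and exhaustive search finds one.
\end{proof}

\subsection{A scale with a shorter description}
\begin{proposition}\label{prop:third}
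If $M\le s$ is a power of two satisfying~\eqref{eq:short}, then
\[
 3E\ge\log M-K(M\mid s)-O(1),
\]
with a constant independent of $M$ and $s$.
\end{proposition}
\begin{proof}
Take $I$ from Lemma~\ref{lem:window} and apply Lemma~\ref{lem:fork} at its first scale. Denote the prefixes at $a,b,c$ by $x_t,y_t,z_t$. They are short, and each grows by fewer than $B$ bits on $I$. Thus, for all $t\in I$,
\begin{equation}\label{eq:complex}
 K(x_t\mid z_t),\ K(y_t\mid z_t)\ge s-B-O(\log s)\ge3s/4.
\end{equation}
The residue $i=\chi(\hat x_t,\hat y_t)$ is the same for all $t\in I$. Choose the $t\in I$ for which $n=t+E$ has residue $i$, and omit the subscript $t$.

Let $X$ be the set of short strings of complexity at most $n$ given $z$. It contains $x$ and $y$. By~\eqref{eq:count}, $|X|\le2^\sigma$ with $\sigma=n-K(n\mid z)+c_0$, and this number lies in $[s/2,3s]$. The strings satisfying~\eqref{eq:heavy} can be enumerated from $z,n,\sigma,s,M$, so their complexity given $z$ is at most $s/2+O(\log s)$. By~\eqref{eq:complex}, neither $x$ nor $y$ is among them.

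We describe $x$ given $y$ and $z$. A shortest program for $n$ given $z$ provides $n$ and $\sigma$. One more bit provides $s$, since $s\le n<4s$. A shortest program for $M$ given $s$ then provides $\chi$ and $i$. Finally, $\sigma+2-\log M$ bits give the index of $x$ in the enumeration of the set in~\eqref{eq:heavy}. The terms $K(n\mid z)$ cancel, leaving
\[
 K(x\mid y,z)\le n-\log M+K(M\mid s)+O(1).
\]
The same holds with $x$ and $y$ exchanged. Since $K(z\mid x)$ and $K(z\mid y)$ are at most $n$,
\[
 2t-E\le\dK(x,y)\le2t+2E-\log M+K(M\mid s)+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
We have $L_a(2s)=O(F(s))$. If $\lambda(s)$ exceeds a suitable constant, we can compute from $s$ a power of two $M\le s$ satisfying~\eqref{eq:short} with $\log M=\lambda(s)-O(1)$. Proposition~\ref{prop:third} then applies with $K(M\mid s)=O(1)$. Bounded values of $s$ or $\lambda(s)$ are absorbed by the constant.
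\end{proof}

\subsection{Bounded error}
\begin{proof}[Proof of Corollary~\ref{cor:constant}]
The first statement is Theorem~\ref{thm:computable}(1) for $F(s)=s^2$. Suppose that $m+n\ge4$ and the error is bounded. For powers of two $M\ge4$ we have $K(M\mid s)=O(\log\log M)$. So, for a large fixed $M$, Proposition~\ref{prop:third} forces~\eqref{eq:short} to fail at every large power of two $s$. Monotonicity gives $\max_aL_a(s)=\Omega(s^2)$.

It remains to embed the path $K_{1,2}$, which contains $K_{1,1}$. We use the familiar device of regulating a complexity by appending either zeros or a complex block. Fix a large integer $R$. At each step, extend $x_j$ by $2R$ bits and then $y_j$ by $4R$ bits, starting from empty strings. Put
\[
 f_j=K(x_j\mid j)-Rj,\qquad f'_j=K(y_j\mid x_j)-Rj.
\]
Each step changes these numbers by $O(R)$. A block of zeros raises the corresponding complexity by at most $O(\log R)$, and so lowers $f_j$ or $f'_j$. In the other direction, the coding theorem gives
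\[
 \sum_{|v|=2R}2^{-K(x_jv\mid j+1)}\le R^{O(1)}2^{-K(x_j\mid j)},\qquad
 \sum_{|v|=4R}2^{-K(y_jv\mid x_{j+1})}\le R^{O(1)}2^{-K(y_j\mid x_{j+1})}.
\]
Also $K(y_j\mid x_{j+1})\ge K(y_j\mid x_j)-2R-O(\log R)$. In each case some block therefore raises the complexity by at least $2R-O(\log R)>R$. Choosing blocks according to the signs of $f_j$ and $f'_j$ keeps both bounded, and the chain rule gives $K(x_j,y_j\mid j)=2Rj+O(1)$.

For one end of the path, interleave the blocks of $x$ and $y$. For the middle vertex replace the blocks of $y$ by zeros, and for the other end replace all blocks by zeros. Prefixes of length $6R\ceil{s/R}$ then have bounded error.
\end{proof}

\section{The lower bound for computable lengths}\label{sec:computable}
Proposition~\ref{prop:third} saves about $\log M$ bits from a description of length $2t+2E$, which passes through the middle vertex. To prove Theorem~\ref{thm:computable}(2), we make the same saving from a description of length $2t+E$. We construct a code that has about this length for at least half of the scales in an interval, and show that a table selects one of these scales.

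Let $L$ be the common computable length and put $\eps=\log\log s$. We may assume $\lambda(s)\ge10\eps$. Take $I$ from Lemma~\ref{lem:window}, with $\log M=\lambda(s)-O(1)$. Apply Lemma~\ref{lem:fork} at $u=\max I$, let $x,y,z$ be the prefixes of $a,b,c$ at that scale, and put $w=(x,y)$. Let $q$ be the power of two with $\log^2s\le q<2\log^2s$. Then $q^2$ divides $M$.

For a string $v$ of length $L(u)$ and $t\in I$, we now write $v_t=(t,\pref{v}{L(t)})$. For a pair $\tilde w=(\tilde x,\tilde y)$ of such strings, call $\tilde w_t=(\tilde x_t,\tilde y_t)$ a \emph{node of level $t$}, and say that $\tilde w$ extends it. Two scales in $[s,2s)$ with the same length give the same distances, so they differ by at most $2E$. Hence $K(t\mid L(t))=O(\eps)$, and for $t\in I$,
\begin{equation}\label{eq:tagged}
 \bigl|\max\{K(x_t\mid y_t),K(y_t\mid x_t)\}-2t\bigr|\le E+O(\eps).
\end{equation}

\subsection{An enumerable set containing the pair}
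Put $k_0=K(z)$, $n=u+E$, $k_*=k_0+2n$ and $\alpha=(I,k_0,n)$. A \emph{link} is a pair $(v,\tilde z)$ of strings of length $L(u)$ with $K(\tilde z)\le k_0$ and $K(v\mid\tilde z)\le n$. Two links $(\tilde x,\tilde z)$ and $(\tilde y,\tilde z)$ \emph{generate} the pair $(\tilde x,\tilde y)$. There are at most $2^{k_0+n}$ links, and the set $\Omega$ of generated pairs has size at most $2^{k_*}$. Enumerate the links from $\alpha$. This orders $\Omega$, with ties broken lexicographically.

We have $w\in\Omega$. By Lemma~\ref{lem:fork} and the chain rule,
\[
 K(x)\ge k_0+K(x\mid z)-K(z\mid x)-O(\log s)\ge k_0-O(\log s),
\]
and likewise for $y$. One of $K(x\mid y)$ and $K(y\mid x)$ is at least $2n-O(\log s)$, so
\begin{equation}\label{eq:typical}
 K(w)\ge k_*-O(\log s).
\end{equation}

Let $N(v)$ be the number of elements of $\Omega$ extending a node $v$, and put
\[
 j(t)=K(w_t\mid\alpha)+\ceil{\log N(w_t)}.
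\]
Then $|j(t)-k_*|=O(\log s)$. The upper bound is the coding theorem for $2^{-k_*}N(v)$ on level $t$. The lower bound follows from~\eqref{eq:typical}, since $w$ is specified by $\alpha$, $w_t$ and an index. Divide $I$ into $q$ equal intervals. As $q\ge\log^2s$, two consecutive left endpoints $t_0<t_1$ satisfy $j(t_1)\ge j(t_0)-1$. Set
\[
 \kappa=K(w_{t_0}\mid\alpha),\quad \kappa'=K(\kappa\mid\alpha),\quad
 i=\ceil{\log N(w_{t_0})},\quad J=\kappa-\kappa'+i+c_0,
\]
and let $\theta=(\alpha,t_0,\kappa,\kappa',i)$. Then $K(\theta)=O(\log s)$. Moreover $K(\theta\mid\alpha)\le\kappa'+O(\eps)$, because $|\kappa+i-k_*|=O(\log s)$ and there are only $q$ candidates for $t_0$. It follows that
\begin{equation}\label{eq:end}
 K(w_{t_1}\mid\theta)\ge K(w_{t_1}\mid\alpha)-\kappa'-O(\eps)\ge J-\log N(w_{t_1})-O(\eps).
\end{equation}

A node $v$ of level $t_0$ is \emph{admitted} if $K(v\mid\alpha)\le\kappa$. Let $\Omega'$ contain the first $2^i$ extensions in $\Omega$ of each admitted node, or all of them if there are fewer. This set is enumerable from $\theta$ and contains every extension of $w_{t_0}$ in $\Omega$. By~\eqref{eq:count}, $|\Omega'|\le2^J$.

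Next divide $[t_0,t_1)$ into $q$ equal intervals. Since $0\le K(\theta\mid w_t)=O(\log s)$, one of them, $I'=[t',t'')$, satisfies
\begin{equation}\label{eq:rho}
 K(\theta\mid w_{t''})\ge\rho-1,\qquad\text{where }\rho=K(\theta\mid w_{t'}).
\end{equation}
Write $|I'|=2^\mu$, so that $\mu=\lambda(s)-O(\eps)$. The interval $I'$ starts at a multiple of its length and determines $s,q,I,t_0,t_1$. It can be specified with $O(\eps)$ bits given either $\theta$ or any $t\in[t',t'']$. In particular,
\begin{equation}\label{eq:rhoupper}
 K(\theta\mid w_t)\le\rho+O(\eps)\qquad(t\in I').
\end{equation}

\begin{lemma}\label{lem:half}
At least half of the $t\in I'$ satisfy
\begin{equation}\label{eq:half}
 K(w_t\mid\theta)\ge J+\mu-\log N(w_t)-O(\eps).
\end{equation}
\end{lemma}
\begin{proof}
Let $D\le\log s$ be a positive integer. Suppose that $N(w_t)\le2^{J+\mu-D-K(w_t\mid\theta)}$ for at least half of the $t\in I'$. Let each node $v$ with level in $I'$ mark its first $\lfloor2^{J+\mu-D-K(v\mid\theta)}\rfloor$ extensions in $\Omega$. By Kraft's inequality there are at most $2^{J+\mu-D}$ marks. The pairs with at least $2^{\mu-1}$ marks thus form a set of size at most $2^{J-D+1}$, enumerable from $(\theta,I',D)$. It contains all $N(w_{t_1})$ extensions of $w_{t_1}$. The coding theorem gives
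\[
 K(w_{t_1}\mid\theta)\le J-D-\log N(w_{t_1})+O(\eps),
\]
uniformly in $D$. Comparison with~\eqref{eq:end} shows that $D=O(\eps)$.
\end{proof}

\subsection{A conditional code}
Suppose that an algorithm computes from $I'$ a table $H$, which assigns to each node of level $t'$ a list of $q$ elements of $I'$. We shall choose the algorithm in Lemma~\ref{lem:hit}. A scale $t\in I'$ is a \emph{hit} for $\tilde w$ if it occurs in $H(\tilde w_{t'})$. Give the node $\tilde w_t$ weight $\omega(\tilde w_t)=1/q$ if $t$ is a hit, and $2^{-\mu}$ otherwise. For each pair, these weights sum to at most $2$ over $t\in I'$.

For each $v=(t,v')$ with $t\in I'$ and $|v'|=L(t)$, and each integer $k$ with $|k|\le s^3$, create a \emph{bin} $(v,k)$ of capacity $2^{J-k}$. Enumerate $\Omega'$ in stages, each of which discovers one link or admits one node. At each stage, offer to the bin $(v,k)$ all new pairs $\tilde w$ with $\tilde y_t=v$, with weights $\omega(\tilde w_t)$. The bin accepts the whole batch if its total weight stays within its capacity. Otherwise it is \emph{sealed}, and accepts neither this batch nor any later one.

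Let $N_k(\tilde w_t)$ count the extensions of $\tilde w_t$ accepted by the bin $(\tilde y_t,k)$, and define
\begin{equation}\label{eq:P}
 P(\tilde x_t\mid\tilde y_t)=\sum_k2^{-K(\theta,k\mid\tilde y_t)}\,2^{k-J}N_k(\tilde w_t).
\end{equation}
A second family of bins, with the coordinates exchanged, defines $P'(\tilde y_t\mid\tilde x_t)$.

Given $I'$, the function $P$ is lower semicomputable uniformly in the numerical parameters of $\theta$, whether or not they have their true values. The capacities ensure that the sum of $\omega(\tilde w_t)P(\tilde x_t\mid\tilde y_t)$ over $\tilde x_t$ and over these parameters is at most $\sum_{\theta,k}2^{-K(\theta,k\mid\tilde y_t)}\le1$. Hence
\begin{equation}\label{eq:code}
 K(x_t,\theta\mid y_t)\le-\log P(x_t\mid y_t)-\log\omega(w_t)+O(\eps),
\end{equation}
and the symmetric inequality holds for $P'$.

\begin{lemma}\label{lem:large}
There is an integer $g=E+\rho-\mu+O(\eps)$ such that at least half of the $t\in I'$ satisfy
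\begin{equation}\label{eq:large}
 P(x_t\mid y_t)>2^{-2t-g}\quad\text{and}\quad P'(y_t\mid x_t)>2^{-2t-g}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$ satisfying~\eqref{eq:half}. The total weight offered to a bin $(v,k)$ depends only on $v$ and is lower semicomputable from $(\theta,I')$. Its sum over $v$, at all levels together, is at most $2^{J+1}$. By the coding theorem, there is a constant $c_1$ such that the bin $(y_t,k)$ with $k=K(y_t\mid\theta,I')-c_1$ is never sealed. For this $k$,
\begin{equation}\label{eq:k}
 N_k(w_t)=N(w_t),\qquad K(y_t,k\mid\theta)\le k+O(\eps).
\end{equation}

Put $g=E+\rho-\mu+D$ for a positive integer $D\le\log s$, and suppose that $P(x_t\mid y_t)\le2^{-2t-g}$. After multiplication by $2^{2t+g}$, the terms of~\eqref{eq:P} sum to at most one. As $|g|=O(\log s)$, the coding theorem gives
\[
 K(k\mid w_t,\theta)\le K(\theta,k\mid y_t)+J-k-\log N(w_t)-2t-g+O(\eps).
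\]
Adding the upper bounds in~\eqref{eq:tagged} and~\eqref{eq:rhoupper}, we obtain
\[
 K(x_t,\theta,k\mid y_t)\le K(\theta,k\mid y_t)+J-k-\log N(w_t)+\mu-D+O(\eps).
\]
Since $K(\theta,k\mid y_t)=O(\log s)$, the chain rule applies with error $O(\eps)$ and yields
\[
 K(x_t\mid y_t,\theta,k)\le J-k-\log N(w_t)+\mu-D+O(\eps).
\]
Together with~\eqref{eq:k}, this gives $K(w_t\mid\theta)\le J+\mu-\log N(w_t)-D+O(\eps)$. The constants do not depend on $D$ or $t$. So a sufficiently large $D=O(\eps)$ contradicts~\eqref{eq:half}. The same argument applies to $P'$.
\end{proof}

\subsection{The choice of the table}
The set of scales satisfying~\eqref{eq:large} depends on $H$, so it might avoid all the hits. We exclude this by showing that the dependence passes through a record with about $2^{k_0+n}$ entries. This is far fewer than the $2^{k_0+2n}$ pairs against which we count exceptions.

\begin{lemma}\label{lem:hit}
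The algorithm for $H$ can be chosen so that the following holds for every integer $g$ with $|g|\le s$. If at least half of the $t\in I'$ satisfy~\eqref{eq:large}, then some hit for $w$ satisfies it.
\end{lemma}
\begin{proof}
\emph{The record.} While enumerating $\Omega'$, also enumerate upper bounds not exceeding $s$ for $K(\theta,k\mid v_t)$, where $v$ is the first component of a discovered link, $t\in I'$ and $|k|\le s^3$. These bounds eventually reach the true values, which are $O(\log s)$. Let $\Gamma$ list the discovered links, the improved bounds and the sealed bins in order of occurrence. A sealing is placed immediately before the link or admission that causes it. The admissions themselves are then omitted. Each link accounts for $O(s^5)$ entries, so $\Gamma$ has a description of at most $2^{k_0+n}s^{10}$ bits.

Let $\tilde w$ be a generated pair, $\Gamma_0$ an initial segment of $\Gamma$, and $\tau$ a place in $\Gamma_0$. Treat $\tau$ as a guess for the admission of $\tilde w_{t_0}$, and estimate $N_k(\tilde w_t)$ as follows. If its bin is sealed before $\tau$, use zero. Otherwise take the links of $\Gamma_0$ preceding the sealing, or all links of $\Gamma_0$ if no sealing is listed there. Count the extensions of $\tilde w_t$ that they generate and that are among the first $2^i$ extensions of $\tilde w_{t_0}$.

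Substitute these counts and the best bounds listed in $\Gamma_0$ into~\eqref{eq:P}, omitting terms without a listed bound, and do the same for $P'$. Let $S(\tilde w,\Gamma_0,\tau)$ be the set of $t\in I'$ where both estimates exceed $2^{-2t-g}$. For our pair $w$, the complete record and the correct $\tau$, the estimates are exact. This set is then the set of scales satisfying~\eqref{eq:large}.

Let $\mathcal S_\Gamma(\tilde w)$ be the family of these sets as $\Gamma_0$ and $\tau$ vary. The place $\tau$ matters only through the set of bins of $\tilde w$ sealed before it. There are $O(s^4)$ such bins, and hence $O(s^4)$ such sets, since they are nested. For each of them, $S(\tilde w,\Gamma_0,\tau)$ grows with $\Gamma_0$ and takes at most $s+1$ values. Thus $|\mathcal S_\Gamma(\tilde w)|\le s^6$.

\emph{The union bound.} The family $\mathcal S_\Gamma(\tilde w)$ is computed from $\Gamma,\theta,g,I'$ without using $H$. Its definition and size bound make sense for an arbitrary list of entries, if only the first sealing of each bin is used. Fix $I'$. Consider all numerical parameters of $\theta$ in $[0,s^3]$ with $n\ge s$, all $|g|\le s$, and all lists $\Gamma$ of at most $2^{k_0+n}s^{10}$ bits that generate at most $2^{k_*}$ pairs. Say that a generated pair $\tilde w$ is \emph{missed} if some $S\in\mathcal S_\Gamma(\tilde w)$ with $|S|\ge|I'|/2$ contains no hit for $\tilde w$.

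Choose the entries of $H$ independently and uniformly from $I'$. For fixed $(\theta,g,\Gamma)$, each pair is missed with probability at most $s^62^{-q}\le2^{-q/2}$. Group the pairs by their nodes of level $t'$. Different groups are independent, and each has at most $2^{2B}$ members. By~\eqref{eq:chernoff}, the probability that more than $2^{k_*-q/2+1}$ pairs are missed is at most
\[
 \exp\bigl(-2^{k_*-q/2-2B}/3\bigr)\le\exp\bigl(-2^{k_0+n+s/2}\bigr).
\]
There are $s^{O(1)}$ choices of $(\theta,g)$, each with at most $\exp(2^{k_0+n}s^{10})$ lists. Hence some table misses at most $2^{k_*-q/2+1}$ pairs in every case. The algorithm finds the first such table by exhaustive search.

\emph{The pair $w$.} Run the actual enumeration with this table. A missed pair stays missed as the record grows, so the missed pairs can be enumerated from $(\theta,g,I')$. Each has complexity at most $k_*-q/2+O(\log s)$. Since $q\ge\log^2s$, inequality~\eqref{eq:typical} shows that $w$ is not missed.
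\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:computable}(2)]
Use the table of Lemma~\ref{lem:hit} and the integer $g$ of Lemma~\ref{lem:large}. We obtain a hit $t$ satisfying~\eqref{eq:large}. By~\eqref{eq:tagged} and symmetry, we may assume $K(x_t\mid y_t)\ge2t-E-O(\eps)$. Since $\omega(w_t)=1/q$, inequality~\eqref{eq:code} gives
\[
 K(x_t,\theta\mid y_t)\le2t+E+\rho-\mu+O(\eps).
\]
Given $w_{t''}$, we can specify $I'$ and the index of $t$ in $H(w_{t'})$ with $O(\eps)$ bits, and so recover $w_t$. By~\eqref{eq:rho}, $K(\theta\mid w_t)\ge\rho-O(\eps)$. As $K(x_t\mid y_t)$ is within $O(\log s)$ of $2t$, the chain rule gives
\[
 K(x_t,\theta\mid y_t)\ge2t-E+\rho-O(\eps).
\]
The two inequalities imply $2E\ge\mu-O(\eps)=\lambda(s)-O(\log\log s)$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
For complete bipartite graphs with at least four vertices, the optimal coefficient of $\log s$ is $1$ for lengths $2s+O(1)$, is $1/2$ for common computable linear lengths, and is $1/3$ for arbitrary linear lengths. The error can be made bounded, and the least order of length that permits this is $s^2$.

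The bounds in Theorem~\ref{thm:computable} differ by $O(\log\log s)$, and we have not closed this gap. The constant in our linear length depends on the graph and is large. We do not know whether the coefficient $1/3$ is attainable with lengths $(2+o(1))s$. Our results concern prefix complexity and do not cover the monotone variant allowed by~\cite[Assumption 10]{hutter}.

\end{document}
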